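\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ead}{\varepsilon_{\mathrm{ad}}}
\newcommand{\eor}{\varepsilon_{\mathrm{or}}}
\newcommand{\ind}{\mathbf{1}}

\title{Asynchronous Optimization under\\ Unknown Client-Specific Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for asynchronous nonconvex optimization under heavy-tailed noise depend on one tail index $\alpha$, which has to hold for the noisiest client. With $N$ clients, local updates and arbitrary delays, Sun et al.\ (2026) bound the expected gradient norm after $T$ rounds by $O(T^{-\frac{\alpha-1}{3\alpha-2}}+N/\sqrt T)$. We show that the noisiest client need not set the rate. Our method learns one weight per client and is told neither the individual tails, the delays, nor the horizon. It is never worse than the earlier bound. Up to a universal constant, it attains the rate that is optimal when every client's tail index and noise level are known, after a one-time cost of $(D/\eps)^{\frac{\alpha}{\alpha-1}}\ln(2N)$ gradients per client. Here $D$ is the common noise bound and $\eps$ the accuracy. For instance, if unidentified clients with finite variance supply a constant share of the updates, the rate becomes $O(T^{-1/4}+T^{-\frac{\alpha-1}{\alpha}})$. We prove a matching lower bound for known tails on every delay schedule. We also prove that, under arbitrary delays, the one-time cost is necessary up to its logarithm, even when one client has no noise.
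\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient noise in the training of large models is often described by a bound on its $\alpha$-th moment, for some $\alpha\in(1,2]$. For smooth nonconvex objectives, the best worst-case bound on the gradient norm after $T$ samples is then of order $T^{-\frac{\alpha-1}{3\alpha-2}}$ \citep{zhang}. Two recent papers reach this rate asynchronously. \citet{wu} obtain the optimal time complexity without local updates. \citet{sun} allow local updates and buffering. They scale down stale updates and prove the bound $O(T^{-\frac{\alpha-1}{3\alpha-2}}+N/\sqrt T)$ for $N$ clients with no assumption on the delays.

The model of \citet{sun} gives each client its own noise distribution, but the guarantees of both papers use only a bound common to all clients. One client with $\alpha=4/3$ therefore lowers the exponent from $1/4$ to $1/6$, however light the other tails are. A server that knew all the tails could weight the clients accordingly. Learning the weights is harder than estimating variances. A heavy-tailed client can return wrong gradients with no visible noise for a long time, and remain unbiased because of a rare large value. Weighting by observed variance would trust this client most. Since the noise may depend on the point, an initial test does not settle the matter. Since delays are arbitrary, no second client need be available for comparison.

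In this work we limit how fast a client can gain weight. Its weight grows by a small factor with each accepted report and is cut when its noise is seen to be large. The growth is slow enough that the error a client can hide is always proportional to the weight it has already contributed.

\textbf{Contributions.}
(1) We introduce \emph{tail-aware downplaying} and bound its error for every delay schedule and every collection of client tails (Theorem~\ref{thm:main}). The bound has a linear speedup over every group of light-tailed clients, without being told the group (Corollary~\ref{cor:group}).
(2) We show that the bound implies Theorems 1--4 of \citet{sun} with better dependence on the number of clients, the buffer size and the number of local steps (Proposition~\ref{prop:worst}). It also improves the time complexity of \citet{wu} when tails differ (Proposition~\ref{prop:time}).
(3) We prove lower bounds against randomized methods for both parts of the guarantee, namely the rate with known tails (Theorem~\ref{thm:known}) and the cost of not knowing them (Theorem~\ref{thm:price}).

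\section{Related Work}
\label{sec:related}

\textbf{Heavy-Tailed Optimization.}
\citet{zhang} proved the rate $T^{-\frac{\alpha-1}{3\alpha-2}}$ for clipped SGD, together with a lower bound. \citet{hubler} and \citet{liu} obtained it by normalization, and we use their descent argument for normalized steps. Our lower bounds build on the chain function of \citet{carmon}. From \citet{arjevani} we take the ideas of revealing the next link only with small probability and of isolating that link by a smooth indicator.

\textbf{Asynchronous Distributed Training.}
The closest works are \citet{sun} and \citet{wu}. The second is optimal when all clients are described by the same moment bound. \citet{erickson} analyze clipped asynchronous SGD in high probability under sub-Weibull noise, which has finite variance. Our server collects a batch at the current model and drops stale reports. This is the asynchronous mini-batching of \citet{tyurin} and \citet{attia}. Measuring a schedule by how many successive batches it can supply follows \citet{tyurin2}. None of these guarantees improves when only some clients have light tails.

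\textbf{Unknown Noise Levels.}
\citet{song} choose a learning rate for each data source from known noise levels. For a single oracle, \citet{attia2} and \citet{hinder} study the cost of unknown problem parameters. A search over a parameter grid works for one oracle, but the grid of weight vectors for $N$ clients has exponential size. The quantity $(D/\eps)^{\frac{\alpha}{\alpha-1}}$ is the sample complexity of estimating one heavy-tailed mean \citep{devroye}. Our weight update has the form of the Prod rule \citep{cesa}, and its cautious growth resembles slow start in congestion control \citep{jacobson}.

\textbf{Notations.}
There are $N$ clients, $K$ local steps per job and $T$ rounds. The buffer size, when there is one, is $M$. Norms are Euclidean, and $Clip(u,g)=\min\{1,u/\|g\|\}\,g$. We write $\beta=\alpha/(\alpha-1)\ge2$, and likewise $\beta_i$ for $\alpha_i$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

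\section{Asynchronous Optimization with Client-Specific Tails}
\label{sec:method}

We minimize an $L$-smooth function $F:\R^d\to\R$ with $F(x_0)-\inf F\le\Delta$. A query to client $i$ at $x$ uses a fresh independent sample and returns $\nabla F(x)+\xi$. The law of $\xi$ may depend on $i$ and $x$, and
\begin{equation}\label{eq:common}
\E\,\xi=0,\qquad \E\|\xi\|^\alpha\le D^\alpha .
\end{equation}
The pair $\alpha\in(1,2]$, $D>0$ is known. This is the assumption used in the proofs of \citet{sun}, where every client is also unbiased for $\nabla F$.

For the analysis, let $\alpha_i\in(1,2]$ and $D_i\ge0$ be any pair such that the noise of client $i$ satisfies
\begin{equation}\label{eq:own}
\E\|\xi\|^{\alpha_i}\le D_i^{\alpha_i}\qquad\text{at every }x.
\end{equation}
These pairs are unknown to the method. They add no assumption, since $(\alpha_i,D_i)=(\alpha,D)$ is always allowed.

\textbf{Asynchronous Model.}
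A \emph{schedule} is a list of jobs. Job $j$ belongs to a client $i_j$. It starts from the server's state at the end of round $s_j\ge0$, and its report arrives in round $t_j>s_j$. We call $(s_j,t_j]$ its \emph{interval} and $p_j=t_j-s_j$ its delay. Jobs are numbered in order of arrival. The schedule does not depend on the samples, and the server does not know it in advance.

A schedule is \emph{buffered} if exactly $M\le N$ jobs arrive in each round and, for each round $t$, each client has at most one job with $s_j<t<t_j$. This covers the server-centric and client-centric schemes of \citet{sun}, with arbitrary delays.

\textbf{Tail-Aware Downplaying.}
Algorithm~\ref{alg:td} runs in stages, and the accuracy $\delta$ halves from one stage to the next. A client performs $K$ clipped local steps and draws two gradients at each step. It returns an average gradient $g$ and one scalar $z$ that measures its noise. The server takes a normalized step once the weights of the fresh reports add up to one. Noise is charged through the Huber function
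\[
h(s)=\int_0^s\min\{t,2\}\,dt .
\]

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Tail-aware downplaying}
\label{alg:td}
\KwIn{$x_0$, $L$, $\Delta$, and the common pair $(\alpha,D)$}
\textbf{Server side:}\;
\For{stage $\nu=0,1,2,\dots$}{
  $R\leftarrow4^\nu$, \ $\delta\leftarrow\sqrt{L\Delta/R}$, \ $B\leftarrow\max\{1,(D/\delta)^\beta/K\}$, \ $\bar w\leftarrow\min\{1,R/B\}$\;
  $y_0\leftarrow x_0$, and $w^{(i)}\leftarrow\max\{1/B,\bar w/N\}$ for all $i\in[N]$\;
  \For{phase $r=0,\dots,R-1$}{
    Publish $(y_r,\delta)$ at the end of the current round; set $m\leftarrow0$, $W\leftarrow0$\;
    \While{$W<1$}{
      \emph{Accept} the next report $(g,z)$ from a job started in this phase; let $i$ be its client\;
      $m\leftarrow m+w^{(i)}g$, \ $W\leftarrow W+w^{(i)}$\;
      $\theta\leftarrow\min\{h(w^{(i)}z/\delta)/(Bw^{(i)}),\ 1/2\}$\;
      $w^{(i)}\leftarrow$ projection of $w^{(i)}(1+1/B-\theta)$ onto $[1/B,\bar w]$\;
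    }
    $y_{r+1}\leftarrow y_r-(\delta/L)\,m/\|m\|$ \ (with $0/0=0$)\;
  }
}
\textbf{Client side}, given $(y,\delta)$ and any $\eta_\ell,u\ge0$ with $K\eta_\ell u\le\delta/L$:\;
$x^{(0)}\leftarrow y$\;
\For{$k=1,\dots,K$}{
  Draw independent gradients $g_k,g_k'$ at $x^{(k-1)}$; set $x^{(k)}\leftarrow x^{(k-1)}-\eta_\ell\,Clip(u,g_k)$\;
}
Send $g=\frac1K\sum_kg_k$ and $z=\|\frac1K\sum_k(g_k-g_k')\|$\;
\textbf{Output after round $T$:} $\hat x_T$ is uniform on $y_0,\dots,y_{R-1}$ of the last completed stage, or $x_0$ if there is none\;
\end{algorithm}

The weight $1/B$ is safe for every client that satisfies \eqref{eq:common}. One can read $Bw^{(i)}$ as an account that earns $w^{(i)}$ per report and pays $h(w^{(i)}z/\delta)$. A single payment is limited to half the account. By \eqref{eq:common}, the unpaid part has mean $O(w^{(i)})$ whatever the weight is. The total noise is therefore controlled even while a client's weight is too large.

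\section{Convergence Analysis}
\label{sec:analysis}

This section states the guarantees and lower bounds. Appendix~\ref{app:table} compares them with earlier work, and Appendix~\ref{app:proofs} contains the proofs.

For an accuracy $\eps>0$, define
\begin{gather*}
q_0(\eps)=\min\{1,K(\eps/D)^\beta\},\qquad
q_i(\eps)=\max\big\{q_0(\eps),\ \min\{1,K(\eps/D_i)^{\beta_i}\}\big\},\\
A(\eps)=(D/\eps)^\beta\ln(2N)/K,
\end{gather*}
with $q_i=1$ if $D_i=0$. Client $i$ needs about $1/q_i$ jobs to estimate one gradient to accuracy $\eps$.

Suppose some jobs are \emph{marked}. A marked job has \emph{value} $q_0(\eps)$, and an unmarked job of client $i$ has value $q_i(\eps)$. A window $(s,t]\subseteq(0,T]$ with integer ends is \emph{full} if the jobs whose intervals it contains have total value at least one. The \emph{depth} is the largest number of disjoint full windows. Let $\cR_A(\eps)$ be the smallest depth over all markings of at most $A$ jobs per client. The \emph{oracle rate} and the \emph{adaptive rate} are
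\begin{align*}
\eor&=\inf\{\eps>0:\ \eps^2\ge L\Delta\ \text{ or }\ \cR_0(\eps)\ge L\Delta/\eps^2\},\\
\ead&=\inf\{\eps>0:\ \eps^2\ge L\Delta\ \text{ or }\ \cR_{A(\eps)}(\eps)\ge L\Delta/\eps^2\}.
\end{align*}

\subsection{Tail-Aware Downplaying}

\emph{Apart from $A(\eps)$ jobs per client, the method uses every job as if the tail of its client were known.}

\begin{theorem}\label{thm:main}
For every schedule, every $T$, and all pairs $(\alpha_i,D_i)$ satisfying \eqref{eq:own}, Algorithm~\ref{alg:td} gives
\[
\E\|\nabla F(\hat x_T)\|\lesssim\ead .
\]
If the pairs are known and the weights are instead fixed at $w^{(i)}=q_i(\delta)$, then $\E\|\nabla F(\hat x_T)\|\lesssim\eor$.
\end{theorem}

On buffered schedules the bound has an explicit form that does not involve the delays.

\begin{corollary}\label{cor:group}
Consider a buffered schedule. Let $G$ be any set of clients that satisfy \eqref{eq:own} with a pair $(\alpha_G,D_G)$, and let $n_G\ge1$ be the number of jobs they deliver. Then Algorithm~\ref{alg:td} gives
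\begin{equation}\label{eq:group}
\E\|\nabla F(\hat x_T)\|\lesssim
\left(\frac{L\Delta D_G^{\beta_G}}{Kn_G}\right)^{\frac{\alpha_G-1}{3\alpha_G-2}}
+\sqrt{\frac{L\Delta(|G|+M)}{n_G}}
+D\left(\frac{|G|\ln(2N)}{Kn_G}\right)^{\frac{\alpha-1}{\alpha}} .
\end{equation}
\end{corollary}

\begin{remark}
The common pair $(\alpha,D)$ enters \eqref{eq:group} only through the last term, whose exponent $\frac{\alpha-1}{\alpha}$ exceeds $\frac{\alpha-1}{3\alpha-2}$. Suppose clients with finite variance deliver a constant share of the jobs. With the other parameters fixed, the rate is $O(T^{-1/4}+T^{-\frac{\alpha-1}{\alpha}})$. This is polynomially faster than $T^{-\frac{\alpha-1}{3\alpha-2}}$ for every $\alpha<2$, and it is the finite-variance rate for $\alpha\ge4/3$.

One could also let each client optimize alone and then validate the $N$ results. The leading term would then involve the samples of a single client. The first term of \eqref{eq:group} pools all $Kn_G$ samples, and it does so for all sets $G$ at once.
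\end{remark}

\subsection{Comparison with Common-Tail Guarantees}

\emph{Adaptation costs only a constant factor in the worst case.} To show this, we recall the delay statistics of \citet{sun}. For a buffered schedule, let $\omega_t=\sum_{j:t_j=t}1/(Mp_j)\le1$ and
\[
P_1=\sum_{t=1}^T\omega_t,\qquad P_2=\sum_{t=1}^T\omega_t^2,\qquad
\Lambda=\max_{s\in[T]}\sum_{j:\,s_j<s<t_j}\frac1{Mp_j}\sum_{s_j<t<t_j}\omega_t .
\]

\begin{proposition}\label{prop:worst}
Under \eqref{eq:common} alone, on every buffered schedule, Algorithm~\ref{alg:td} satisfies both
\begin{align}
\E\|\nabla F(\hat x_T)\|&\lesssim\left(\frac{L\Delta D^\beta}{KMT}\right)^{\frac{\alpha-1}{3\alpha-2}}+\sqrt{\frac{L\Delta N}{MT}},\label{eq:worstN}\\
\E\|\nabla F(\hat x_T)\|&\lesssim\left(\frac{L\Delta D^\beta P_2}{KP_1^2}\right)^{\frac{\alpha-1}{3\alpha-2}}+\sqrt{\frac{L\Delta(1+\Lambda)}{P_1}} .\label{eq:worstP}
\end{align}
\end{proposition}

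\begin{remark}
Theorems 2 and 4 of \citet{sun} have $N/\sqrt T$ where \eqref{eq:worstN} has $\sqrt{N/(MT)}$, and they show no speedup in $K$ or $M$. For a clipping threshold $u$, the bound in their Theorems 1 and 3 contains the terms
\[
u^{\frac{2-\alpha}4}(P_2/P_1^2)^{1/4}+u^{1-\alpha}+\max\{1,\Lambda\}^{1/4}P_1^{-1/2}+\sqrt{\Lambda/P_2}.
\]
For every $u$, the first two add up to at least $(P_2/P_1^2)^{\frac{\alpha-1}{3\alpha-2}}$. Since $P_2\le P_1$, the last two add up to at least $\sqrt{(1+\Lambda)/P_1}$. So \eqref{eq:worstP} is at least as strong on every delay sequence. Asynchronous mini-batching with equal weights would already give Proposition~\ref{prop:worst}. Its role here is to show that learning the weights loses nothing.
\end{remark}

If a round is read as a unit of time, Theorem~\ref{thm:main} gives a time complexity in which all tails may differ.

\begin{proposition}\label{prop:time}
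Suppose client $i$ runs its jobs back to back from time $0$, and each takes at most $\tau_i$ rounds. Then $\E\|\nabla F(\hat x_T)\|\lesssim\eps$ as soon as
\[
T\ \ge\ \min_{\emptyset\ne G\subseteq[N]}\ \Big(\sum_{i\in G}\frac{q_i(\eps)}{\tau_i}\Big)^{-1}
\left[\frac{2L\Delta}{\eps^2}\Big(1+\sum_{i\in G}q_i(\eps)\Big)+A(\eps)\sum_{i\in G}q_i(\eps)\right].
\]
The same holds with every $q_i$ replaced by $q_0$ and $A(\eps)$ replaced by $0$.
\end{proposition}

For $K=1$, the second form is the time complexity of \citet{wu}.

\subsection{Lower Bounds}

A \emph{method} may be randomized, may know the schedule, and sees all $2K$ stochastic gradients of a job when the job arrives. As usual, the dimension of the hard instance may depend on the other parameters. \emph{First, the oracle rate cannot be improved on any schedule.}

\begin{theorem}\label{thm:known}
Fix a schedule and all pairs $(\alpha_i,D_i)$. Consider any method that knows the pairs and chooses the query points of each job when the job starts. There is an instance satisfying \eqref{eq:common} and \eqref{eq:own} on which its output $\hat x$ after round $T$ has $\E\|\nabla F(\hat x)\|\gtrsim\eor$.
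\end{theorem}

This class contains Algorithm~\ref{alg:td} when $K=1$ or $\eta_\ell=0$. By Theorem~\ref{thm:main}, its minimax error with known tails is of order $\eor$.

\emph{Second, a client that delivers too few gradients may be of no use, even if it has no noise.} Here the queries may be fully adaptive.

\begin{theorem}\label{thm:price}
Let $N\ge2$ divide $T$. Consider the schedule with $M=1$ and intervals $(t-1,t]$ in which the clients take turns, each delivering $T/N$ consecutive jobs. For every method, there is an instance satisfying \eqref{eq:common} in which some client returns exact gradients and
\[
\E\|\nabla F(\hat x)\|\gtrsim\min\left\{D\Big(\frac N{KT}\Big)^{\frac{\alpha-1}\alpha},\ \Big(\frac{L\Delta D^\beta}{KT}\Big)^{\frac{\alpha-1}{3\alpha-2}},\ \sqrt{L\Delta}\right\}.
\]
\end{theorem}

\begin{remark}
The first entry of the minimum is the last term of \eqref{eq:group}, up to the factor $(\ln 2N)^{1-1/\alpha}$. The second is the noise term without adaptation, and the third is attained by $x_0$. In this instance $\eor\le\sqrt{L\Delta N/T}$. So for $\alpha<2$, not knowing the tails costs a power of $T$.

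Now fix all parameters except $T$. Consider buffered schedules in which clients deliver equal shares, and suppose some unidentified client satisfies \eqref{eq:own} with $\alpha_*\ge\alpha$ and $D_*>0$. The optimal exponent of $1/T$ over this class is exactly
\[
\min\Big\{\frac{\alpha_*-1}{3\alpha_*-2},\ \frac{\alpha-1}{\alpha}\Big\}.
\]
Corollary~\ref{cor:group} attains it, and Theorem~\ref{thm:price} shows that the second entry cannot be exceeded. For the first, apply Theorem~\ref{thm:known} to the schedule that runs all queries one after another as separate jobs. That schedule can simulate any method with adaptive local steps.
\end{remark}

\section{Conclusion \& Discussions}

With one learned weight per client, the heaviest tail affects asynchronous training only through a cost that each client pays once. The rest of the bound is the optimal rate for known tails.

Several questions remain. The factor $(\ln2N)^{1-1/\alpha}$ separates our bounds on the cost of adaptation. That cost is shown to be necessary in the worst case over schedules, and it may be smaller for regular schedules or large groups $G$. Theorem~\ref{thm:known} does not exclude that long adaptive local runs reduce the delay term. Our lower bounds, like that of \citet{zhang}, use noise whose law depends on the point. We do not treat clients with different objectives or delays that depend on the samples. The constants are not optimized, and we report no experiments.

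\appendix

\section{Convergence Result Comparison}
\label{app:table}

\begin{table}[h]
\centering\small
\caption{Bounds on the expected gradient norm on buffered schedules, with $L$, $\Delta$ and the noise levels treated as constants. In the last two rows the clients deliver equal shares, and a fraction $\gamma$ of them has tail index $\alpha_*$.}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Result & Bound & Delays\\
\midrule
\citet{sun}, vanilla & $T^{-\frac{\alpha-1}{3\alpha-2}}$ & $O(T^{\frac{\alpha}{2(3\alpha-2)}})$\\
\citet{sun}, Theorems 2, 4 & $T^{-\frac{\alpha-1}{3\alpha-2}}+\frac N{\sqrt T}$ & arbitrary\\
\midrule
Proposition~\ref{prop:worst} & $(KMT)^{-\frac{\alpha-1}{3\alpha-2}}+\sqrt{\frac N{MT}}$ & arbitrary\\
Theorem~\ref{thm:main}, known tails & $(\gamma KMT)^{-\frac{\alpha_*-1}{3\alpha_*-2}}+\sqrt{\frac{\gamma N+M}{\gamma MT}}$ & arbitrary\\
Corollary~\ref{cor:group}, unknown tails & previous row $+\ \big(\frac{N\ln 2N}{KMT}\big)^{\frac{\alpha-1}\alpha}$ & arbitrary\\
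\bottomrule
\end{tabular}
\end{table}

\section{Complete Proofs}
\label{app:proofs}

We use one external result, the inequality of \citet{vbe} in the vector form given by \citet{hubler}. If $X_1,\dots,X_n$ are martingale differences in $\R^d$ and $a\in[1,2]$, then
\begin{equation}\label{eq:vbe}
\E\Big\|\sum_kX_k\Big\|^a\le2\sum_k\E\|X_k\|^a .
\end{equation}

The function $h$ is convex and nondecreasing, and $h(s)\le\min\{s^2/2,2s\}\le2s^a$ for $a\in[1,2]$. Let $\rho(v)=\sqrt{1+\|v\|^2}$. Its gradient has norm at most one and is $1$-Lipschitz. Integrating along a segment gives
\begin{equation}\label{eq:rho}
\rho(v+v')\le\rho(v)+\langle\nabla\rho(v),v'\rangle+h(\|v'\|).
\end{equation}

\begin{lemma}\label{lem:cuts}
If a marked schedule has depth $\cR$, there is a set of at most $\cR$ rounds, called cuts, such that the jobs whose intervals contain no cut have total value less than $\cR+1$.
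\end{lemma}

\begin{proof}
Let $\sigma_0=0$. Let $\sigma_{a+1}$ be the least $t\le T$ for which $(\sigma_a,t]$ is full, as long as one exists. This gives cuts $\sigma_1,\dots,\sigma_n$ with $n\le\cR$. An interval containing no cut lies in some $(\sigma_a,\sigma_{a+1}-1]$ or in $(\sigma_n,T]$. None of these $n+1$ windows is full.
\end{proof}

\subsection{Tail-Aware Downplaying}

We extend the schedule past round $T$ by jobs with intervals $(t-1,t]$. Every stage then ends, because all weights are at least $1/B$. The output $\hat x_T$ is unchanged.

Let $\cF_j$ be generated by the samples of jobs $1,\dots,j$, and write $\E_j=\E[\,\cdot\mid\cF_{j-1}]$. The starting point of job $j$ and the decision to accept it are $\cF_{j-1}$-measurable. So is the weight $w_j$ with which an accepted job is added to $m$.

In the next three lemmas we fix a stage, with parameters $R,\delta,B,\bar w$. Sums over $j$ run over its accepted jobs. Since $w_j\le1$, each phase has total weight in $[1,2)$, and so
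\begin{equation}\label{eq:mass}
\sum_jw_j\le2R .
\end{equation}
Let $(g_j,z_j)$ be the report of job $j$. Put $c_j=h(w_jz_j/\delta)$ and $\theta_j=\min\{c_j/(Bw_j),1/2\}$. Let $(a,\sigma)$ be either $(\alpha,D)$ or $(\alpha_{i_j},D_{i_j})$. The differences $g_k-g_k'$ within the job are martingale differences with $a$-th moment at most $(2\sigma)^a$. By \eqref{eq:vbe} and $h(s)\le2s^a$,
\begin{equation}\label{eq:mom}
\E_jz_j^a\le8K^{1-a}\sigma^a,\qquad
\E_jc_j\le16\,w_j\,(w_j/K)^{a-1}(\sigma/\delta)^a .
\end{equation}

\begin{lemma}\label{lem:account}
Let $\pi_j=Bw_j\theta_j\ind\{w_j\ge2/B\}$. Then $\sum_j\pi_j\le3R$ surely, and $\E_jc_j\le\E_j\pi_j+64w_j$.
\end{lemma}

\begin{proof}
Let $w_j^+$ be the client's weight after the update. If $w_j\ge2/B$, the lower end of the projection is inactive, since $\theta_j\le1/2$. In every case $w_j^+\le w_j(1+1/B)$. Hence
\[
\pi_j\le w_j+B(w_j-w_j^+).
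\]
The last term telescopes for each client. An initial weight exceeds the floor $1/B$ by at most $\bar w/N$. So $\sum_j\pi_j\le2R+B\bar w\le3R$.

For the second claim, the definition of $B$ gives $K^{1-\alpha}(D/\delta)^\alpha\le B^{\alpha-1}$. If $w_j<2/B$, then \eqref{eq:mom} gives $\E_jc_j\le32w_j$. Otherwise
\[
c_j-\pi_j=(c_j-Bw_j/2)_+\le2w_j\,(z_j/\delta)\,\ind\{z_j/\delta>B/4\}.
\]
The conditional mean of the right side is at most $2w_j(4/B)^{\alpha-1}\E_j(z_j/\delta)^\alpha\le64w_j$.
\end{proof}

\begin{lemma}\label{lem:stage}
The average $Y=\frac1R\sum_{r<R}\|\nabla F(y_r)\|$ satisfies $(\E Y^2)^{1/2}\le1600\,\delta$.
\end{lemma}

\begin{proof}
Let $\xi_j$ and $\xi_j'$ be the averages of the noise in $g_1,\dots,g_K$ and in $g_1',\dots,g_K'$ within job $j$. Then $\E_j\xi_j=0$ and $z_j=\|\xi_j-\xi_j'\|$. The primed samples do not affect the local iterates, so $\xi_j'$ has mean zero given $\cF_{j-1}$ and the unprimed samples. Jensen's inequality gives
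\begin{equation}\label{eq:sym}
\E_jh(w_j\|\xi_j\|/\delta)\le\E_jc_j .
\end{equation}

Let $\cG_r$ be the history at the start of phase $r$. Let $m_r,W_r$ be the final values of $m,W$ in that phase, and let $S_r=\sum_{j\text{ in phase }r}w_j\xi_j/\delta$. Local iterates stay within $\delta/L$ of $y_r$, and $W_r\ge1$. So the error $e_r=m_r/W_r-\nabla F(y_r)$ satisfies $\|e_r\|\le\delta+\delta\|S_r\|$. We apply \eqref{eq:rho} to the partial sums of $S_r$, of which there are at most $\lceil B\rceil$. The linear terms have mean zero, so \eqref{eq:sym} gives
\[
\E[\|S_r\|\mid\cG_r]\le\E[\rho(S_r)\mid\cG_r]\le1+\E\Big[\sum_{j\text{ in phase }r}c_j\ \Big|\ \cG_r\Big].
\]

Put $G_r=\|\nabla F(y_r)\|$ and $X_r=G_r-\langle\nabla F(y_r),m_r/\|m_r\|\rangle$. The inner product is at least $\|m_r/W_r\|-\|e_r\|\ge G_r-2\|e_r\|$. Hence $0\le X_r\le2\min\{G_r,\|e_r\|\}$. By Lemma~\ref{lem:account} and \eqref{eq:mass}, for every $r$,
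\begin{equation}\label{eq:tail}
\E\Big[\sum_{s\ge r}X_s\ \Big|\ \cG_r\Big]\le2\delta\,(2R+3R+128R)=266\,\delta R .
\end{equation}
Smoothness gives $F(y_{r+1})\le F(y_r)-\frac\delta L(G_r-X_r)+\frac{\delta^2}{2L}$. We sum over $r$ and use $\Delta=\delta^2R/L$ to get
\begin{equation}\label{eq:descent}
\Sigma:=\sum_rG_r\le\tfrac32\delta R+\sum_rX_r .
\end{equation}

It remains to pass to second moments. Let $\bar X_r=\E[X_r\mid\cG_r]$ and $Q=\sum_r\bar X_r$. By \eqref{eq:tail},
\[
\E Q^2\le2\,\E\sum_r\bar X_r\sum_{s\ge r}\bar X_s\le2\,(266\,\delta R)^2 .
\]
Since $G_r$ is $\cG_r$-measurable and $X_r^2\le2G_rX_r$,
\[
\E\Big(\sum_r(X_r-\bar X_r)\Big)^2\le2\,\E\sum_rG_r\bar X_r\le2\,\E[\Sigma Q].
\]
The variable $\Sigma$ is bounded, because each step has length at most $\delta/L$. Writing $|\cdot|_2$ for the $L^2$ norm, \eqref{eq:descent} yields
\[
|\Sigma|_2\le\tfrac32\delta R+|Q|_2+\sqrt{2|\Sigma|_2|Q|_2}\le\tfrac32\delta R+2|Q|_2+\tfrac12|\Sigma|_2 .
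\]
Therefore $|\Sigma|_2\le3\delta R+4|Q|_2\le1600\,\delta R$.
\end{proof}

Lemma~\ref{lem:stage} shows that every stage is accurate. The next lemma shows that light-tailed clients reach large weights, so that stages end early.

\begin{lemma}\label{lem:pace}
Suppose $\delta\ge512\eps$, and let $s\ge0$. Let $\mu_i=\sum_{j:i_j=i}w_j$. With probability at least $1-e^{-s}$, every client $i$ has at most
\[
4\mu_i/q_i(\eps)+B\,(8+12\ln N+8s)\,\ind\{B>1\}
\]
accepted jobs in the stage.
\end{lemma}

\begin{proof}
Fix $i$ and write $q_i=q_i(\eps)$. If $q_i\le1/B$, all weights are at least $q_i$ and the claim is immediate. Otherwise $B>1$ and $q_i>1/B\ge q_0(\eps)$, which implies $q_i\le K(\eps/D_i)^{\beta_i}$.

Let $\kappa=\frac12\min\{q_i,\bar w\}$. Among the accepted jobs of client $i$, let $U$ count those with $w_j<\kappa$, and let $V$ count the others. Let $J$ be the set of those with $w_j\le4\kappa$. For $j\in J$ we have $w_j\le2q_i$, so \eqref{eq:mom} gives
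\[
\E_j\theta_j\le\frac{\E_jc_j}{Bw_j}\le\frac{32}B\Big(\frac\eps\delta\Big)^{\alpha_i}\le\frac1{16B}.
\]
Membership in $J$ is predictable, and $e^\theta\le1+2\theta$ on $[0,1]$. So the exponentials of the partial sums of $\sum_{j\in J}(\theta_j-\frac1{8B})$ form a supermartingale. By Markov's inequality, with probability at least $1-e^{-s}/N$,
\begin{equation}\label{eq:theta}
\sum_{j\in J}\theta_j\le\frac{U+V}{8B}+\ln N+s .
\end{equation}

Consider the potential $\ln\min\{w^{(i)},2\kappa\}$. Since $2\kappa\le\bar w$, the projection never lowers it. The update factor $1+1/B-\theta_j$ lies in $[1/2,2]$. It is at least $(1+1/B)(1-\theta_j)$, so its logarithm is at least $\frac1{2B}-2\theta_j$. There are three cases.
\begin{itemize}
\item If $w_j<\kappa$, the potential changes by at least $\frac1{2B}-2\theta_j$.
\item If $\kappa\le w_j\le4\kappa$, it changes by at least $-2\theta_j$.
\item If $w_j>4\kappa$, it does not change.
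\end{itemize}
The initial weight is at least $2\kappa/N$, so the total change is at most $\ln N$. Hence $U\le2B\ln N+4B\sum_{j\in J}\theta_j$. With \eqref{eq:theta}, this gives $U\le V+B(12\ln N+8s)$.

Finally, $2V\le2\mu_i/\kappa$. If $q_i\le\bar w$, the right side equals $4\mu_i/q_i$. Otherwise $\bar w=R/B$, and it is at most $8B$ by \eqref{eq:mass}. This bounds $U+V$, and a union bound over clients finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps$ in the set that defines $\ead$. We index stage quantities by $\nu$, so that $\delta_\nu=2^{-\nu}\sqrt{L\Delta}$. Let $\hat\nu$ be the last stage completed by round $T$, with $\hat\nu=-1$ if there is none. Put $Y_{-1}=\|\nabla F(x_0)\|\le\sqrt{2L\Delta}\le\delta_{-1}$. By Lemma~\ref{lem:stage} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:final}
\E\|\nabla F(\hat x_T)\|=\sum_{\nu\ge-1}\E[Y_\nu\ind\{\hat\nu=\nu\}]\le1600\sum_{\nu\ge-1}\delta_\nu\Pr(\hat\nu=\nu)^{1/2}.
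\end{equation}
Let $\nu^*$ be the largest $\nu\ge0$ with $\delta_\nu\ge512\eps$, or $-1$ if there is none. Then $\delta_{\nu^*}<1024\eps$, so the terms with $\nu\ge\nu^*$ sum to $O(\eps)$. This settles the case $\nu^*=-1$. Otherwise $\eps^2<L\Delta$, and so $\cR_{A(\eps)}(\eps)\ge L\Delta/\eps^2$.

For $0\le\nu\le\nu^*$, let $E_\nu$ be the event of Lemma~\ref{lem:pace} in stage $\nu$ with $s=3(\nu^*-\nu)$. Fix $0\le n\le\nu^*$. We claim that on $E_0\cap\dots\cap E_n$, stage $n$ is completed by round $T$.

Suppose it is not. In each stage $\nu\le n$ with $B_\nu>1$, mark
\[
\big\lceil B_\nu\,(8+12\ln N+24(\nu^*-\nu))\big\rceil
\]
accepted jobs of each client, or all of them if there are fewer. Since $\beta\ge2$, these stages have $B_\nu\le512^{-2}\,4^{-(\nu^*-\nu)}(D/\eps)^\beta/K$. The number of marked jobs per client is therefore at most
\[
\frac{(D/\eps)^\beta}{512^2K}\sum_{l\ge0}4^{-l}(9+12\ln N+24l)\le A(\eps).
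\]
A marked job has value $q_0(\eps)\le1/B_\nu\le w_j$. On $E_\nu$, the unmarked accepted jobs of client $i$ have total value at most $4\mu_i$. By \eqref{eq:mass}, the accepted jobs of stage $\nu$ have total value at most $10R_\nu$.

Take any family of disjoint full windows in $(0,T]$. At most $\sum_{\nu\le n}R_\nu$ of them contain a round in which a phase ends. In each of the others, every job contained in the window is accepted. So there are at most $\sum_{\nu\le n}10R_\nu$ others, and
\[
\cR_{A(\eps)}(\eps)\le11\sum_{\nu\le n}R_\nu\le15R_{\nu^*}=15L\Delta/\delta_{\nu^*}^2<L\Delta/\eps^2 .
\]
This contradiction proves the claim.

For $\nu<\nu^*$, the claim with $n=\nu+1$ gives $\Pr(\hat\nu=\nu)\le2e^{-3(\nu^*-\nu-1)}$. Since $2e^{-3/2}<1$, these terms of \eqref{eq:final} also sum to $O(\delta_{\nu^*})=O(\eps)$. Taking the infimum over $\eps$ proves the first statement.

With the fixed weights $q_i(\delta)$, \eqref{eq:mom} gives $\E_jc_j\le16w_j$. So Lemma~\ref{lem:stage} holds with $\pi_j=0$. In stages $\nu\le\nu^*$, every accepted job has value $q_i(\eps)\le w_j$. The same argument then applies with no marked jobs.
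\end{proof}

\subsection{Explicit Rates}

The three proofs below have the same form. We fix $\eps$ and show that $\ead\le\eps$. If this fails, then $H:=L\Delta/\eps^2>1$, and some marking of at most $A=A(\eps)$ jobs per client has depth $\cR<H$. In particular $\cR+1<2H$. We take the cuts of Lemma~\ref{lem:cuts} and derive a contradiction. Note that $\frac1{2+\beta}=\frac{\alpha-1}{3\alpha-2}$.

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Let $\eps$ be four times the right side of \eqref{eq:group}. Each cut lies in the intervals of at most $|G|+M$ jobs from $G$. An unmarked job from $G$ has value at least $(1+(D_G/\eps)^{\beta_G}/K)^{-1}$. Therefore
\[
n_G\le|G|A+2H(|G|+M+1)+2H\,\frac{(D_G/\eps)^{\beta_G}}K\le\frac{n_G}{16}+\frac{n_G}4+\frac{n_G}{128},
\]
which is impossible. The same count with $A=0$ bounds $\eor$ by four times the first two terms of \eqref{eq:group}.
\end{proof}

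\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Every job, marked or not, has value at least $q_0=q_0(\eps)$. So the previous count applies to $G=[N]$ and $(\alpha,D)$ without the term $|G|A$. This gives \eqref{eq:worstN}.

Now let $\eps$ be four times the right side of \eqref{eq:worstP}. Give job $j$ the mass $1/(Mp_j)$, so that the total mass is $P_1$. Fewer than $(\cR+1)/q_0$ jobs contain no cut, and they arrive in at most that many rounds. By the Cauchy--Schwarz inequality, their mass is at most $\sqrt{(\cR+1)P_2/q_0}$.

Fix a cut $\sigma$. Jobs with $t_j=\sigma$ have mass at most one. Among jobs with $s_j<\sigma<t_j$, those with $\sum_{s_j<t<t_j}\omega_t\ge1$ have mass at most $\Lambda$. If any others remain, let $t'$ be their last arrival round. Then $\sum_{\sigma<t<t'}\omega_t<1$, so their mass is at most $\sum_{\sigma<t\le t'}\omega_t<2$.

Using $1/q_0\le1+(D/\eps)^\beta/K$ and $P_2\le P_1$, we obtain
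\[
P_1\le\sqrt{2HP_2/q_0}+2H(3+\Lambda)\le P_1\sqrt{\tfrac18+\tfrac1{128}}+\tfrac38P_1<P_1 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Client $i$ delivers at least $T/\tau_i-1$ jobs. At most $A$ of them are marked, and at most $\cR$ contain a cut. For every $G$, Lemma~\ref{lem:cuts} gives $\sum_{i\in G}q_i\,(T/\tau_i-1-A-\cR)<\cR+1$. Hence
\[
T\sum_{i\in G}\frac{q_i}{\tau_i}<2H\Big(1+\sum_{i\in G}q_i\Big)+A\sum_{i\in G}q_i ,
\]
contrary to the assumption on $T$. For the second form, count every job with value $q_0$.
\end{proof}

\subsection{Lower Bounds}

We take $x_0=0$ and write $x=(x^1,\dots,x^m)\in(\R^{d_0})^m$. Let $v_1,\dots,v_m$ be independent, uniformly random standard basis vectors of $\R^{d_0}$. Define
\[
z_0=2,\qquad z_l=2\langle v_l,x^l\rangle-\rho(x^l)\quad(l\in[m]).
\]
In this subsection $z_l$ always denotes these coordinates. Fix a smooth nondecreasing $\Gamma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Psi(z)=\Gamma(z-1)$ and $\Phi(z)=74(\pi/2+\arctan z)$. Define
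\begin{gather*}
f(x)=\sum_{l=1}^m\big[\rho(x^l)-\Psi(z_{l-1})\Phi(z_l)\big],\\
\Theta_l=1-\Gamma\Big(\sum_{a\ge l}(z_a)_+^3\Big),\qquad
\phi_l(x)=-\Theta_l\,\Psi(z_{l-1})\Phi(z_l),\qquad \phi_{\ge k}=\sum_{l\ge k}\phi_l .
\end{gather*}
The sets $U_l=\{x:\ z_{l-1}>1,\ z_a<1\text{ for all }a\ge l\}$ are pairwise disjoint.

\begin{lemma}\label{lem:chain}
There is a universal constant $c_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] Outside $U_l$, the function $\phi_l$ vanishes together with its first two derivatives.
\item[(b)] Let $\psi=\sum_la_l\phi_l$ with $|a_l|\le1$. Then $\|\nabla\psi\|\le c_1$, the function $f+\psi$ is $c_1$-smooth, and $(f+\psi)(0)-\inf(f+\psi)\le c_1m$.
\item[(c)] If $z_m\le0$, then $\|\nabla f(x)\|\ge1/2$.
\item[(d)] Suppose $z_a\le0$ for all $a>\ell$. Then $\nabla(f-\phi_{\ge k})(x)$ for $k\le\ell+1$ is given by a formula involving only $x$ and $v_1,\dots,v_\ell$. Each $\nabla\phi_l(x)$ is given by a formula involving only $x$ and $v_1,\dots,v_{\ell+1}$.
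\end{enumerate}
\end{lemma}

\begin{proof}
(a) Outside $U_l$, either $\Psi(z_{l-1})$ or $\Theta_l$ vanishes together with its first two derivatives.

(b) The functions $\Gamma,\Psi,\Phi$ and their first two derivatives are bounded. As a function of $z$, the sum $\sum_l\Psi(z_{l-1})\Phi(z_l)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. On the set where $\sum_{a\ge l}(z_a)_+^3\le1$, this sum of cubes has gradient norm at most $3$ and Hessian norm at most $6$. So each $\phi_l$ has bounded value, gradient and Hessian in $z$. By (a) and disjointness, so does $\psi$.

The map $x\mapsto z$ acts block by block, and its Jacobian has norm at most $3$. The remaining term in the chain rule for the Hessian is block diagonal. Each block is a bounded multiple of $\nabla^2\rho(x^l)$, which has norm at most one. This proves the bounds on derivatives. The bound on the gap follows from $\rho\ge\rho(0)$ and the boundedness of $\Psi\Phi$ and $\psi$.

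(c) Let $l$ be the first index with $z_l<2$. Then $\Psi(z_{l-1})=1$ and
\[
\nabla_{x^l}f=(1+c)\nabla\rho(x^l)-2c\,v_l,\qquad c=\Phi'(z_l)+\Psi'(z_l)\Phi(z_{l+1})\ge\Phi'(z_l)>0,
\]
where the second term of $c$ is absent if $l=m$. If $z_l\ge-6$, then $c\ge2$, and the norm is at least $2c-(1+c)\ge1$.

If $z_l<-6$, then $\rho(x^l)>2$, because $z_l\ge-3\rho(x^l)$. Hence $\|\nabla\rho(x^l)\|^2>3/4$. Also $z_l<0$ gives $\langle v_l,\nabla\rho(x^l)\rangle<1/2$. The squared distance from $\nabla\rho(x^l)$ to the ray $\R_+v_l$ is thus at least $1/2$, and $\|\nabla_{x^l}f\|\ge1/\sqrt2$.

(d) We have $f-\phi_{\ge1}=\sum_l[\rho(x^l)-(1-\Theta_l)\Psi(z_{l-1})\Phi(z_l)]$. For $l>\ell$, the factor $1-\Theta_l$ and its gradient vanish at $x$. For $l\le\ell$, both this summand and $\phi_l$ involve a coordinate $z_a$ with $a>\ell$ only through $(z_a)_+^3$, which vanishes together with its gradient. The first claim follows from $f-\phi_{\ge k}=f-\phi_{\ge1}+\sum_{l<k}\phi_l$. The same reasoning applies to $\phi_{\ell+1}$ with $\ell+1$ in place of $\ell$. For $l>\ell+1$ we have $x\notin U_l$.
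\end{proof}

\textbf{Scaling.}
Fix $\eps$ with $H=L\Delta/\eps^2\ge1$, and suppose $m\le10H$. Let $\gamma=\eps/(128c_1)$ and $\lambda=c_1\gamma/L$. We replace each function $\varphi$ by $\gamma\lambda\varphi(\cdot/\lambda)$, which multiplies gradients by $\gamma$. By Lemma~\ref{lem:chain}(b), each scaled $f+\psi$ is $L$-smooth and has gap at most $c_1^2\gamma^2m/L\le\Delta$.

The noise will have the form $(\chi/p-1)\nabla\psi$, where $\chi$ is a fresh Bernoulli variable with mean $p$. A query \emph{succeeds} if $\chi=1$. The noise is zero if $p=1$. In general its scaled $a$-th moment is at most $2p^{1-a}(\eps/128)^a$. So for $a\in(1,2]$,
\begin{equation}\label{eq:valid}
p\ge\min\big\{1,\tfrac1{64}(\eps/\sigma)^{a/(a-1)}\big\}\quad\Longrightarrow\quad\E\|\xi\|^a\le\sigma^a .
\end{equation}
We describe the instances before scaling.

\textbf{Hidden Directions.}
Condition on the random seed of the method and on all the variables $\chi$. We will give each query point, and the output, a \emph{level} that does not depend on $v_1,\dots,v_m$. A point of level $\ell$ is \emph{tame} if $z_a\le0$ for all $a>\ell$.

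\begin{lemma}\label{lem:tame}
Suppose the answer to a tame query of level $\ell$ is given by a formula involving only the query and $v_1,\dots,v_{\ell+\chi}$. Suppose also that this answer is available only for choosing points of level at least $\ell+\chi$. If there are $n$ queries and $d_0\ge12m(n+1)$, then all queries and the output are tame with probability at least $3/4$.
\end{lemma}

\begin{proof}
Consider the run in which every query is answered by its formula, whether or not it is tame. By induction, a point of level $\ell$ in this run is independent of $v_a$ for $a>\ell$. The event $z_a>0$ requires $\langle v_a,x^a\rangle>\|x^a\|/2$, which holds for at most three basis vectors. So all points are tame except with probability $3m(n+1)/d_0$. When they are all tame, this run coincides with the real one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Fix $\eps<\eor$. Then $H>1$ and $\cR:=\cR_0(\eps)<H$. Let $m=\lceil9H\rceil$. The objective is $f$, and client $i$ answers
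\[
\nabla(f-\phi_{\ge1})+\frac{\chi}{p^{(i)}}\nabla\phi_{\ge1},\qquad
p^{(i)}=\min\big\{1,\max\{(\eps/D)^\beta,(\eps/D_i)^{\beta_i}\}\big\},
\]
where $\chi$ has mean $p^{(i)}$. By \eqref{eq:valid}, both \eqref{eq:common} and \eqref{eq:own} hold.

Call a job successful if one of its queries succeeds. For client $i$ this has probability at most $\min\{1,2Kp^{(i)}\}\le2q_i(\eps)$. Let $\ell(s)$ be the largest number of successful jobs with disjoint intervals inside $(0,s]$. The queries of job $j$ get level $\ell(s_j)$, and the output gets level $\ell(T)$. If job $j$ is successful, then $\ell(t_j)\ge\ell(s_j)+1$. Together with Lemma~\ref{lem:chain}(d), this verifies the conditions of Lemma~\ref{lem:tame}.

Take the cuts of Lemma~\ref{lem:cuts}. The expected number of successful jobs that contain no cut is at most $2(\cR+1)<4H$. With probability at least $1/2$ there are at most $8H$ of them. Among disjoint intervals at most $\cR$ contain a cut, so in that case $\ell(T)\le\cR+8H<m$.

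With probability at least $3/8$ the output therefore has $z_m\le0$. By Lemma~\ref{lem:chain}(c), its expected scaled gradient norm is at least $3\gamma/16\gtrsim\eps$. By averaging, the same holds for some fixed $v_1,\dots,v_m$. Taking $\eps=\eor/2$ proves the theorem.
\end{proof}

In the last proof, each group of clients behaves as if the chain stopped at a different link. One group is right, and a rare large value can test only one of the links.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $\eps$ be the minimum in the statement. Then $H\ge1$, $\eps\le D$, and $KT(\eps/D)^\beta\le\min\{N,H\}$. Put
\[
b=\min\{N,\lceil H\rceil+1\}\ge2,\qquad m=2b\le6H,\qquad p=\tfrac1{64}(\eps/D)^\beta .
\]
Split the clients, in the order of their turns, into $b$ nonempty consecutive groups. Attach a Bernoulli variable $\chi$ with mean $p$ to each of the $2KT$ queries. The number $S$ of successes satisfies $\E S\le b/32$.

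For $i\in[b]$, instance $i$ has the objective $f-\phi_i$. Group $i$ returns exact gradients, and each group $k\ne i$ answers
\[
\nabla(f-\phi_{\ge k})+\frac\chi p\nabla(\phi_{\ge k}-\phi_i).
\]
These answers are unbiased, and they satisfy \eqref{eq:common} by \eqref{eq:valid}. We compare all instances with one \emph{reference run}, in which every group $k$ answers
\[
\nabla(f-\phi_{\ge k})+\frac\chi p\nabla\phi_{\ge k}.
\]
All runs use the same seed, the same variables $\chi$ and the same directions.

Levels are given by a counter $\ell$ that starts at $0$. When group $k$ begins, $\ell$ is replaced by $\max\{\ell,k-1\}$. After each success it increases by one. By Lemma~\ref{lem:chain}(d), Lemma~\ref{lem:tame} applies to the reference run. Also $\Pr(S>b/8)\le1/4$. So with probability at least $1/2$, we have $S\le b/8$ and all points of the reference run are tame. Assume this event from now on.

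Let $e_k$ be the value of the counter at the end of group $k$, minus $k-1$, and put $e_0=0$. If group $k$ has $S_k$ successes, then
\[
e_k=e_{k-1}-\ind\{e_{k-1}\ge1\}+S_k\ge0 .
\]
Summing over $k$ shows that at most $S$ indices $k\in[b]$ have $e_k\ge1$.

Call $i\in[b]$ \emph{hidden} if $e_i=0$ and $U_i$ contains neither a successful query nor the output of the reference run. The sets $U_i$ are disjoint, so at least $b-2S-1\ge b/4$ indices are hidden.

For a hidden $i$, instance $i$ gives the same answer as the reference run to every query of that run. Indeed, for a group $k\ne i$ the answers differ by $(\chi/p)\nabla\phi_i$, which is zero by Lemma~\ref{lem:chain}(a). Group $i$ has no success, and its queries have level $i-1$. Being tame, they lie outside $U_l$ for all $l>i$. Its reference answers are therefore $\nabla(f-\phi_i)$. By induction, the two runs have the same output $\hat x$.

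This output has level at most $b-1+S<m$, and it lies outside $U_i$. By Lemma~\ref{lem:chain}(a) and (c),
\[
\|\nabla(f-\phi_i)(\hat x)\|=\|\nabla f(\hat x)\|\ge1/2 .
\]
For a uniformly random $i$, the expected scaled gradient norm is thus at least $\frac12\cdot\frac14\cdot\frac\gamma2\gtrsim\eps$. The same holds for some fixed $i$ and $v_1,\dots,v_m$.
\end{proof}

\end{document}
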